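\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{An Elementary Convergence Proof for\\ Nonnegative Low Rank Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short proof of the convergence theorem of Jiang, Ng, Pan and Song for NLRT, an alternating projections method that approximates a nonnegative tensor by a nonnegative tensor of low Tucker rank. Existing arguments rest on the Kurdyka--{\L}ojasiewicz theorem for semialgebraic functions. Ours uses only the singular value decomposition and elementary inequalities. For tensors of order $m$, it gives convergence from every input with the explicit rate $O(s^{-1/(2m)})$. We treat separately the iteration that removes negative entries before averaging. It is displayed in the original paper, but it is not an exact projection method. For both iterations, local convergence is shown to be linear, without any transversality assumption.
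\end{abstract}

\section{Introduction}

The entries of a video or a hyperspectral image record intensities, and a compressed version of such data should again be nonnegative. A standard way to compress a tensor in $\mathbb{R}^{n_1\times\cdots\times n_m}$ is to lower its Tucker rank, which is the list of the ranks of its $m$ unfolding matrices \cite{hosvd}. Nonnegative Tucker decomposition \cite{kim} preserves the sign of the data by constraining every factor. Jiang, Ng, Pan and Song \cite{jnps}, extending the matrix model of \cite{songng}, constrain only the approximation itself. Given $\A\ge0$, they consider
\begin{equation}\label{model}
\min_{\X\ge0}\|\A-\X\|_F^2\quad\text{s.t.}\quad \rank(\mathbf X_k)=r_k,\quad k=1,\dots,m,
\end{equation}
where $\mathbf X_k$ is the mode-$k$ unfolding of $\X$.

Their algorithm, NLRT, looks for a feasible point of \eqref{model} by alternating projections started at $\A$. Their main theorem \cite[Theorem~1]{jnps} says that if the iterates come close enough to a feasible point, then they converge to a feasible point, with error $O(s^{-\delta})$ after $s$ steps for some $\delta>0$. The proof combines the Kurdyka--{\L}ojasiewicz (KL) inequality with the theory of separable intersection and H\"older regularity of Noll and Rondepierre \cite{noll}.

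\subsection{Outline and Contributions}

We show that none of these tools is needed. The point is to bound each entry of the truncation residual in two ways. One bound is useful when the entry lies in a slice with small sum, and the other when all slices through it have large sums. In their product the slice sums cancel, and what remains is a lower bound for the length of a step.

Section~2 recalls the algorithm and four properties of the truncated singular value decomposition (SVD). Section~3 proves the theorem from these properties, with $\delta=1/(2m)$ and with convergence from every input. These two sections are the whole of the simplified proof.

Section~4 deals with a discrepancy in \cite{jnps}. The analysis there concerns exact projections, but the formula displayed for one of them interchanges two operations. We prove the theorem for that formula too, with a linear rate, so that both readings of the statement are covered. This supplement is longer and uses the curve selection lemma. Section~5 concludes.

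\section{Nonnegative Low Rank Tensor Approximation}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\mathbf 1$ for a vector of ones. Inequalities, absolute values, maxima and minima of tensors are entrywise. The \emph{slice} $S=S(k,i)$ of mode $k$ is the set of indices $I=(i_1,\dots,i_m)$ with $i_k=i$. Thus the restriction $\X_S$ is the vector that forms row $i$ of $\mathbf X_k$. The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections~2 and~3 they depend only on the tensor size and on an upper bound for the norms involved.

\subsection{The Constraint Sets}

The feasible set of \eqref{model} is $\mathtt F=\mathtt M_1\cap\dots\cap\mathtt M_m\cap\mathtt M$, where
\[
\mathtt M=\{\X:\X\ge0\},\qquad \mathtt M_k=\{\X:\rank(\mathbf X_k)=r_k\}.
\]
Let $\pi(\Y)=\max(\Y,0)$. Let $\pi_k(\Y)$ be obtained by keeping the $r_k$ leading terms of an SVD of $\mathbf Y_k$, with ties broken arbitrarily. By the Eckart--Young theorem, $\pi_k(\Y)$ is nearest to $\Y$ among tensors of mode-$k$ rank at most $r_k$.

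Given $\Y$, put $\Z_k=\pi_k(\Y)$ and $\R_k=\Y-\Z_k$, and define
\[
\G=\frac1m\sum_{k}\R_k,\qquad
d=d(\Y)=\Big(\frac1m\sum_k\|\R_k\|^2\Big)^{1/2},\qquad
e_S=\Big(\frac1m\sum_k\|(\R_k)_S\|^2\Big)^{1/2}.
\]
The sum of $e_S^2$ over the slices of any one mode is $d^2$.

\begin{lemma}\label{svd}
The following hold for every tensor $\Y$.
\begin{enumerate}
\item[(i)] If $S$ and $S'$ are slices of the same mode, then $\ip{(\R_k)_S}{(\Z_k)_{S'}}=0$ for all $k$. In particular, $\ip{\G_S}{\Y_S}=e_S^2$ and $\|\G_S\|\le e_S\le\|\Y_S\|$.
\item[(ii)] If $u_k=\mathbf Y_kx_k$ with bounded vectors $x_k$, then $|\ip{\G}{u_1\otimes\dots\otimes u_m}|\le Cd^2$.
\item[(iii)] $d^2\le m\|\G\|^2$.
\item[(iv)] $d(\Y-\D)^2\le d^2-2\ip\G\D+\|\D\|^2$ for every tensor $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mode-$k$ unfoldings of $\Z_k$ and $\R_k$ satisfy $\mathbf Z_k\mathbf R_k^T=0$ and $\mathbf Z_k^T\mathbf R_k=0$.

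(i) A slice of mode $k$ is a row of these matrices, and a slice of another mode is a union of columns. Apply the first identity in the former case and the second in the latter.

(ii) The mode-$k$ unfolding of $u_1\otimes\dots\otimes u_m$ is $u_kw_k^T$ with $w_k$ bounded. Its inner product with $\mathbf R_k$ is $x_k^T\mathbf Y_k^T\mathbf R_kw_k=x_k^T\mathbf R_k^T\mathbf R_kw_k=O(d^2)$.

(iii) We have $\R_k=Q_k\Y$ for an orthogonal projector $Q_k$ acting on mode $k$ alone. These projectors commute, so $\ip{\R_k}{\R_l}=\|Q_kQ_l\Y\|^2\ge0$. Hence $m^2\|\G\|^2\ge\sum_k\|\R_k\|^2=md^2$.

(iv) By the Eckart--Young theorem, $d(\Y-\D)^2\le\frac1m\sum_k\|\Y-\D-\Z_k\|^2$. Expand the squares.
\end{proof}

\subsection{The Algorithm}

NLRT projects alternately onto
\[
\Omega_1=\{(\X,\dots,\X):\X\in\mathtt M\}\quad\text{and}\quad\Omega_2=\mathtt M_1\times\dots\times\mathtt M_m,
\]
using $\pi_1,\dots,\pi_m$ for the second set. If $\bar\Z$ is the mean of $\Z_1,\dots,\Z_m$, then $\sum_k\|\X-\Z_k\|^2$ and $m\|\X-\bar\Z\|^2$ differ by a constant. So the projection onto $\Omega_1$ has all components equal to $\pi(\bar\Z)$.

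\medskip\noindent\textbf{Algorithm 1 (NLRT \cite{jnps}).} Given $\A\ge0$, set $\Z_1^{(0)}=\dots=\Z_m^{(0)}=\A$. For $s=1,2,\dots$, compute
\begin{equation}\label{exact}
\Y^{(s)}=\pi\Big(\frac1m\sum_k\Z_k^{(s-1)}\Big)
\end{equation}
and then $\Z_k^{(s)}=\pi_k(\Y^{(s)})$ for $k=1,\dots,m$.

\medskip
We say that the sequence \emph{enters} a set $\mathtt U$ if $\Z_1^{(s)},\dots,\Z_m^{(s)}\in\mathtt U$ for some $s$.

The convergence proof in \cite{jnps} uses the nearest point property of the projection onto $\Omega_1$, and NLRT is described in the same way in \cite{smb}. However, the formula displayed for this projection in \cite[Section~2.2]{jnps} gives
\begin{equation}\label{printed}
\Y^{(s)}=\frac1m\sum_k\pi\big(\Z_k^{(s-1)}\big).
\end{equation}
The two rules differ: on the entries $1,-1,0$ they return $0$ and $1/3$. We study \eqref{exact} first and return to \eqref{printed} in Section~4.

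\section{The Convergence Analysis}

Lewis and Malick \cite{lm} obtained local linear convergence of alternating projections for transversal manifolds. Lewis, Luke and Malick \cite{llm} treated more general sets, and Budzinskiy \cite{bud} allowed quasioptimal projections, still under transversality. Noll and Rondepierre \cite{noll} admitted tangential intersections of subanalytic sets, and \cite{jnps} builds on their result. The shortest earlier route that we know combines a descent inequality with the KL theorem for semialgebraic functions, as in Attouch, Bolte and Svaiter \cite{abs} and Zhu and Li \cite{zhuli}. The KL theorem then carries the difficulty and leaves the exponent unspecified. Exponents derived from general polynomial estimates, such as those of \cite{csz} for rank-constrained affine sets, deteriorate exponentially with the matrix size.

Here we keep the descent inequality and the usual telescoping argument, which goes back to {\L}ojasiewicz (see \cite{ama,ab} for sequences). We replace the KL theorem by a direct calculation. The result contains \cite[Theorem~1]{jnps}, with $\delta=1/(2m)$.

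\begin{theorem}\label{main}
For every input $\A\ge0$, there is a tensor $\Z^*\ge0$, with mode-$k$ rank at most $r_k$ for each $k$, such that the iterates of Algorithm~1 satisfy
\[
\|\Z_k^{(s)}-\Z^*\|=O\big(s^{-1/(2m)}\big),\qquad k=1,\dots,m.
\]
Moreover, every $\M\in\mathtt F$ has a neighborhood $\mathtt U$, independent of $\A$, such that $\Z^*\in\mathtt F$ whenever the sequence enters $\mathtt U$.
\end{theorem}

One iteration sends $\Y$ to $\max(\Y-\G,0)=\Y-\min(\Y,\G)$. The following lemma bounds the length of this step from below.

\begin{lemma}\label{key}
Let $\Y\ge0$, $\D=\min(\Y,\G)$ and $\eta=\|\D\|$. Then $d^{\,2m+1}\le C\eta^{m+1}$.
\end{lemma}

\begin{proof}
Let $u_k=\mathbf Y_k\mathbf 1$ be the vector of slice sums in mode $k$, and let $\U=u_1\otimes\dots\otimes u_m\ge0$.

The product of two numbers is their minimum times their maximum. So for $S=S(k,i)$ and $I\in S$, Lemma~\ref{svd}(i) gives
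\begin{equation}\label{first}
\G_I^2\le e_S^2=\ip{\D_S}{\max(\Y,\G)_S}\le\eta\,(\|\Y_S\|+\|\G_S\|)\le2\eta\|\Y_S\|\le2\eta\,u_k(i).
\end{equation}
Summing the bound on $e_S^2$ over $i$ shows that $d^2\le C\eta$.

Next, $|\G|\le\G+2|\D|$, since $\D=\G$ wherever $\G$ is negative. By Lemma~\ref{svd}(ii),
\begin{equation}\label{second}
|\G_I|\prod_ku_k(i_k)\le\ip{|\G|}{\U}\le\ip\G\U+2\eta\|\U\|\le Cd^2+C\eta\le C\eta.
\end{equation}
Using \eqref{first} for each of the $m$ slices through $I$, and then \eqref{second}, we get
\[
|\G_I|^{2m+1}\le(2\eta)^m\,|\G_I|\prod_ku_k(i_k)\le C\eta^{m+1}.
\]
This holds for all $I$, and $d\le C\max_I|\G_I|$ by Lemma~\ref{svd}(iii).
\end{proof}

Testing against a nonnegative direction, as in \eqref{second}, is the familiar way to bound multipliers under the Mangasarian--Fromovitz condition \cite{gauvin}. Estimate \eqref{first} is what allows that direction to have small or zero entries.

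\begin{proof}[Proof of Theorem~\ref{main}]
Write $d_s=d(\Y^{(s)})$, $\eta_s=\|\Y^{(s+1)}-\Y^{(s)}\|$ and $\gamma=1/(m+1)$. Neither $\pi$ nor $\pi_k$ increases norms, so $\|\Y^{(s)}\|$ is nonincreasing. From any index $a$ on, the constants therefore depend only on the tensor size and a bound for $\|\Y^{(a)}\|$.

For $\D=\min(\Y,\G)$, each entry satisfies either $\G_I=\D_I$ or $\G_I>\D_I\ge0$. Thus $\ip\G\D\ge\|\D\|^2$, and Lemmas~\ref{svd}(iv) and~\ref{key} give
\[
d_s^2-d_{s+1}^2\ge\eta_s^2,\qquad \eta_s\ge c\,d_s^{2-\gamma}.
\]
If $d_s=0$, the sequence is constant from then on. Otherwise, concavity of $t^{\gamma/2}$ yields
\[
d_s^\gamma-d_{s+1}^\gamma\ge\tfrac\gamma2\,d_s^{\gamma-2}\eta_s^2\ge c\,\eta_s .
\]
Hence $\sum_s\eta_s<\infty$, and $\Y^{(s)}$ converges to some $\Z^*\ge0$ with
\begin{equation}\label{tail}
\|\Y^{(s)}-\Z^*\|\le Cd_s^\gamma .
\end{equation}
As long as $d_{s+1}>0$, convexity of $t^{\gamma-1}$ yields
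\[
d_{s+1}^{2\gamma-2}-d_s^{2\gamma-2}\ge(1-\gamma)\,d_s^{2\gamma-4}\eta_s^2\ge c .
\]
So $d_s^\gamma=O(s^{-\gamma/(2-2\gamma)})=O(s^{-1/(2m)})$. The rate follows from \eqref{tail} and $\|\Z_k^{(s)}-\Y^{(s)}\|\le\sqrt m\,d_s$. As the limit of $\Z_k^{(s)}$, the tensor $\Z^*$ has mode-$k$ rank at most $r_k$.

Finally, let $\mathtt U$ be the ball of radius $\varepsilon\le1$ about $\M\in\mathtt F$. If all $\Z_k^{(a-1)}$ lie in $\mathtt U$, then $d_a\le\|\Y^{(a)}-\M\|\le\varepsilon$. By \eqref{tail}, $\|\Z^*-\M\|\le\varepsilon+C\varepsilon^\gamma$, with $C$ independent of $\varepsilon$ and $\A$. Every tensor near $\M$ has mode-$k$ rank at least $r_k$ for each $k$. Therefore $\Z^*\in\mathtt F$ when $\varepsilon$ is small.
\end{proof}

\section{Clipping Before Averaging}

Rule \eqref{printed} is not a nearest point map, so neither Section~3 nor the results on alternating projections quoted there apply to it. The next theorem establishes \cite[Theorem~1]{jnps} for this rule as well, with every $\delta>0$.

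\begin{theorem}\label{linear}
Let Algorithm~1 use either \eqref{exact} or \eqref{printed}. Every $\M\in\mathtt F$ has a neighborhood $\mathtt U$ with the following property. For each sequence that enters $\mathtt U$, there are $\Z^*\in\mathtt F$ and $q\in(0,1)$ such that $\|\Z_k^{(s)}-\Z^*\|=O(q^s)$ for all $k$.
\end{theorem}

We first find quantities that almost increase along the iteration. We use them to show that the iterates stay near $\M$, and then to obtain the rate.

\subsection{Almost Monotone Quantities}

One step has the form $\Y^+=\Y-\G+\N$, where $\N=\pi(\G-\Y)$ for \eqref{exact} and $\N=\frac1m\sum_k\pi(\R_k-\Y)$ for \eqref{printed}. In both cases $0\le\N\le\frac1m\sum_k|\R_k|$ and $0\le\Y^+\le\frac1m\sum_k|\Z_k|$, and $\N_I>0$ forces $\Y_I\le\sqrt m\,d$. It follows, using Lemma~\ref{svd}(i), that
\begin{equation}\label{energy}
\|\N_S\|\le e_S,\qquad \|\Y_S^+\|^2\le\|\Y_S\|^2-e_S^2,\qquad \|\Y^+\|^2\le\|\Y\|^2-d^2 .
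\end{equation}
In particular $\|\Y^+-\Y\|\le2d$. Let $\times_k$ be the mode-$k$ product and $\mathbf J$ a square matrix of ones. Define
\[
v_k=\mathbf Y_k\mathbf Y_k^T\mathbf 1,\qquad \V=v_1\otimes\dots\otimes v_m,\qquad \HH=\V+\sum_k\Y\times_k\mathbf J .
\]
All of these are nonnegative. A superscript $+$ or $(t)$ means evaluation at $\Y^+$ or $\Y^{(t)}$.

\begin{lemma}\label{mono}
For $S=S(k,i)$ we have $v_k^+(i)\ge v_k(i)-Ce_Sd$. For $1\le a<b$ we have
\begin{equation}\label{push}
\sum_{t=a}^{b-1}\ip{\N^{(t)}}{\HH^{(t)}}\le C\|\Y^{(b)}-\Y^{(a)}\| .
\end{equation}
The constants depend only on the tensor size and a bound for $\|\Y\|$ or $\|\Y^{(a)}\|$.
\end{lemma}

\begin{proof}
For slices $S,S'$ of mode $k$, Lemma~\ref{svd}(i) gives $|\ip{\G_S}{\Y_{S'}}|\le e_Se_{S'}$. Since $\N,\Y\ge0$ and $\|\Y_S^+-\Y_S\|\le2e_S$,
\[
\ip{\Y_S^+}{\Y_{S'}^+}\ge\ip{\Y_S}{\Y_{S'}}+\ip{\N_S}{\Y_{S'}}-6e_Se_{S'} .
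\]
Summing over $S'$ proves the first claim. Summing also over $S$ gives
\[
\mathbf 1^Tv_k^+\ge\mathbf 1^Tv_k+\ip\N{\Y\times_k\mathbf J}-Cd^2 .
\]
The first claim implies $\V^+\ge\V-Cd^2$ entrywise. With Lemma~\ref{svd}(ii), this gives
\[
\ip{\Y^+}{\V^+}\ge\ip{\Y^+}\V-Cd^2\ge\ip\Y\V+\ip\N\V-Cd^2 .
\]
By \eqref{energy}, for a large constant $C'$ the polynomial $\ip\Y\V+\sum_k\mathbf 1^Tv_k-C'\|\Y\|^2$ increases by at least $\ip\N\HH$ at each step. It is Lipschitz on bounded sets, which proves \eqref{push}.
\end{proof}

Fix $\M\in\mathtt F$. From now on, constants may depend on $\M$. Call a slice $S$ \emph{null} if $\M_S=0$, and let $e=\sum_{S\text{ null}}e_S$. Since $v_k(i)\ge\|\Y_{S(k,i)}\|^2$, for $\Y\ge0$ near $\M$ we have
\begin{equation}\label{heavy}
\HH_I\ge c\quad\text{whenever $I$ lies in no null slice.}
\end{equation}

\subsection{Stability of Feasible Points}

We use three standard facts.
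\begin{enumerate}
\item[(F1)] Each $\mathtt M_k$, and also $\mathtt T=\mathtt M_1\cap\dots\cap\mathtt M_m$, is a smooth embedded manifold. The tangent space of $\mathtt T$ at $\X$ is the range of the linear map
\[
(\mathcal B,\mathbf A_1,\dots,\mathbf A_m)\mapsto\mathcal B\times_1\mathbf X_1\mathbf X_1^T\cdots\times_m\mathbf X_m\mathbf X_m^T+\sum_k\X\times_k\mathbf A_k ,
\]
where $\mathcal B$ is any tensor and the $\mathbf A_k$ are square matrices \cite{kl,uv}.
\item[(F2)] Near a point of a smooth embedded manifold, the nearest point map is single-valued and smooth. Its derivative at a point $\X$ of the manifold is the orthogonal projector $\Pi_\X$ onto the tangent space \cite{lm}.
\item[(F3)] If $x$ is in the closure of a semialgebraic set, there is a real analytic curve $x(t)$, $|t|<1$, with $x(0)=x$ and $x(t)$ in the set for $t>0$ \cite[Proposition~8.1.13]{bcr}.
\end{enumerate}
The manifolds in (F1) are invariant under positive scaling, so $\Pi_\X\X=\X$. For points $\X,\W$ near $\M$ on any one of them, Taylor's formula therefore gives
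\begin{equation}\label{curv}
\|\W-\Pi_\X\W\|\le C\|\W-\X\|^2,\qquad |\ip\R\W|\le C\|\R\|\,\|\W-\X\|^2\quad\text{for $\R$ normal at $\X$.}
\end{equation}
Below, $\Pi_\X$ always refers to $\mathtt T$, and $\E_I$ is the coordinate tensor with index $I$. The next lemma is a standard curve selection argument, of the kind that shows semialgebraic functions to be semismooth \cite{bdl}.

\begin{lemma}\label{arc}
For each $\theta>0$ there is $K\ge1$ such that, for all $I$ and all $\X\in\mathtt T$ close enough to $\M$,
\[
(\Pi_\X\M)_I+\theta\|\X-\M\|\,\|\Pi_\X\E_I\|\ge-K|\X_I| .
\]
\end{lemma}

\begin{proof}
Denote the left side by $g(\X)$. If the claim fails for $I$, then $(\M,0)$ is in the closure of the semialgebraic set $\{(\X,\lambda)\in\mathtt T\times(0,\infty):\lambda g(\X)<-|\X_I|\}$. Take a curve $(\X(t),\lambda(t))$ as in (F3). Since $g(\M)\ge0$, the curve $\X(t)-\M$ is not identically zero. If it vanishes to order $j$ at $0$, then $\X-\M=t\X'/j+o(\|\X-\M\|)$. As $\X$ and $\X'$ are tangent vectors,
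\[
(\Pi_\X\M)_I=\X_I-t\X_I'/j+o(\|\X-\M\|)\,\|\Pi_\X\E_I\| .
\]
Analyticity gives $t\X_I'=O(|\X_I|)$. So $g(\X(t))\ge-C|\X_I(t)|$ for small $t>0$, which contradicts $\lambda(t)\to0$.
\end{proof}

\begin{lemma}\label{stable}
For each $\rho>0$ there is $\varepsilon>0$ such that $\|\Y^{(a)}-\M\|\le\varepsilon$ implies $\|\Y^{(t)}-\M\|\le\rho$ for all $t\ge a$.
\end{lemma}

\begin{proof}
It suffices to treat small $\rho$. We choose small numbers $\theta\ge\rho\ge\varepsilon$ in this order, and take $K$ from Lemma~\ref{arc}. The constants $C$ do not depend on these numbers. Suppose that $b>a$ is the first index with $\|\Y^{(b)}-\M\|>\rho$. For $a\le t<b$ we have $d_t\le\rho$, so $\|\Y^{(b)}-\M\|\le3\rho$. Consider one of these steps $\Y\mapsto\Y^+$, and let $\X,\X^+$ be the points of $\mathtt T$ nearest to $\Y,\Y^+$.

\emph{The motion along $\mathtt T$.} With $Q_k$ as in Lemma~\ref{svd}, the tensor $\prod_k(\mathrm{Id}-Q_k)\Y$ is within $\sum_k\|\R_k\|$ of $\Y$. Its ranks are at most $r_k$ and it is near $\M$, so it lies in $\mathtt T$. Hence $\Y,\Y^+,\X,\X^+$ and all $\Z_k$ are within $O(d)$ of each other. Since $\R_k$ is normal to $\mathtt M_k\supset\mathtt T$ at $\Z_k$, we get $\Pi_\X\G=O(d^2)$. By (F2), $\X^+-\X=\Pi_\X(\Y^+-\X)+O(d^2)$, and thus
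\[
\F:=\X^+-\X-\Pi_\X\N=O(d^2).
\]
Also $\ip\F\X=\ip{(\X^+-\Y^+)+(\Y-\X)-\G}{\X}=O(d^3)$, by \eqref{curv} applied to each normal vector. Since $\|\X-\M\|\le2\rho$, it follows that
\begin{equation}\label{motion}
\ip{\X^+-\X}\M=\ip\N{\Pi_\X\M}+O(\rho d^2).
\end{equation}

\emph{The entries of $\Pi_\X\M$.} If $I$ lies in no null slice, then \eqref{curv} and \eqref{heavy} give
\[
(\Pi_\X\M)_I\ge\M_I-C\rho^2\ge-C\theta\rho\,\HH_I .
\]
For the other indices we use Lemma~\ref{arc}. The map in (F1) has constant rank on $\mathtt T$, so near $\M$ every unit tangent vector is the image of a bounded argument. Replacing $\X$ by $\Y\ge0$ in that map changes the image by $O(d)$. The entry $I$ of a unit tangent vector is therefore at most $C(\HH_I+d)$, that is, $\|\Pi_\X\E_I\|\le C(\HH_I+d)$. If $\N_I>0$, then $|\X_I|\le Cd$, and Lemma~\ref{arc} gives
\[
(\Pi_\X\M)_I\ge-C\theta\rho\,\HH_I-CKd .
\]
By \eqref{energy}, the entries of $\N$ in null slices sum to at most $Ce$. So for small $\rho$, \eqref{motion} yields
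\begin{equation}\label{onestep}
\begin{aligned}
-2\ip{\X^+-\X}\M&\le C\theta\rho\ip\N\HH+CKed+C\rho d^2\\
&\le C\theta\rho\ip\N\HH+CK^2e^2+d^2 .
\end{aligned}
\end{equation}

\emph{Summation.} Over $a\le t<b$, the estimates \eqref{push} and \eqref{energy} give
\[
\sum\ip\N\HH\le C\rho,\qquad\sum e^2\le C\varepsilon^2,\qquad\sum d^2\le\|\Y^{(a)}\|^2-\|\Y^{(b)}\|^2 .
\]
Moreover, $|\ip{\Y^{(t)}-\X^{(t)}}\M|\le C\rho^3$ for $t=a,b$, by \eqref{curv}. Summing \eqref{onestep}, we obtain
\[
\rho^2-\varepsilon^2<\|\Y^{(b)}\|^2-\|\Y^{(a)}\|^2-2\ip{\Y^{(b)}-\Y^{(a)}}\M\le C\theta\rho^2+CK^2\varepsilon^2 .
\]
This is impossible if $C\theta\le1/2$ and $\varepsilon$ is small enough.
\end{proof}

\subsection{The Linear Rate}

\begin{proof}[Proof of Theorem~\ref{linear}]
Choose $\rho$ so that all tensors within distance $\rho$ of $\M$ have mode-$k$ rank at least $r_k$ for each $k$. Let $\mathtt U$ be the ball about $\M$ with the radius $\varepsilon$ of Lemma~\ref{stable}. If the sequence enters $\mathtt U$, then under either rule the next $\Y^{(a)}$ lies in $\mathtt U$, so all later $\Y^{(t)}$ stay within $\rho$ of $\M$. By \eqref{energy}, $\sum_td_t^2<\infty$. Hence an accumulation point $\Z^*$ has $d(\Z^*)=0$ and belongs to $\mathtt F$. Lemma~\ref{stable}, applied at $\Z^*$, shows that $\Y^{(t)}\to\Z^*$. From now on we replace $\M$ by $\Z^*$ and take $s$ large.

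\emph{Null slices decay geometrically.} Let $S=S(k,i)$ be null. Then $v_k^{(t)}(i)\to0$, and $e_S^{(t)}\le\|\Y_S^{(t)}\|\le\|\Y_S^{(s)}\|$ for $t\ge s$. Lemma~\ref{mono}, the Cauchy--Schwarz inequality and \eqref{energy} give
\[
v_k^{(s)}(i)\le C\sum_{t\ge s}e_S^{(t)}d_t\le C\|\Y_S^{(s)}\|\Big(\sum_{t\ge s}d_t^2\Big)^{1/2}=o(1)\,\|\Y_S^{(s)}\| .
\]
On the other hand, $v_k(i)$ is the sum of the entries of the nonnegative vector $\mathbf Y_k\Y_S$, so
\[
v_k(i)\ge\|\mathbf Y_k\Y_S\|\ge\sigma_{r_k}(\mathbf Y_k)\,\|(\Z_k)_S\|\ge c\,\|(\Z_k)_S\| .
\]
Thus eventually $\|(\Z_k)_S\|\le\frac12\|\Y_S\|$, and so $\|\Y_S\|\le2\sqrt m\,e_S$. By \eqref{energy}, $\|\Y_S\|$ then shrinks by a fixed factor at each step. Consequently
\begin{equation}\label{null}
\sum_{t\ge s}e^{(t)}\le C\sum_{S\text{ null}}\|\Y_S^{(s)}\|\le Cd_s .
\end{equation}

\emph{The residuals are summable.} The function $d$ is $1$-Lipschitz, being the quadratic mean of $m$ distance functions. Put $\kappa=\sqrt{1-1/m}$. Lemma~\ref{svd}(iii), (iv) and \eqref{heavy} give
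\[
d(\Y^+)\le d(\Y-\G)+\|\N\|\le\kappa d+C\ip\N\HH+e .
\]
Summing, and using \eqref{push} and \eqref{null}, we find
\begin{equation}\label{Ls}
L_s:=\sum_{t\ge s}d_t\le C\big(d_s+\|\Y^{(s)}-\Z^*\|\big).
\end{equation}

\emph{The tails contract.} For $t\ge s$ we have $\|\Z_k^{(t)}-\Z_k^{(s)}\|\le CL_s$. Writing $\Y^{(s)}=\R_k^{(s)}+\Z_k^{(s)}$ and applying \eqref{curv} on $\mathtt M_k$, we get $\ip{\R_k^{(t)}}{\Y^{(s)}}\le Cd_t(d_s+L_s^2)$. Since $\|\Z^*\|\le\|\Y^{(s)}\|$ and $\ip{\N^{(t)}}{\Y^{(s)}}\ge0$,
\[
\|\Y^{(s)}-\Z^*\|^2\le2\ip{\Y^{(s)}-\Z^*}{\Y^{(s)}}\le2\sum_{t\ge s}\ip{\G^{(t)}}{\Y^{(s)}}\le CL_s(d_s+L_s^2).
\]
Together with \eqref{Ls} and $d_s\le L_s$, this gives $L_s^2\le CL_s(d_s+L_s^2)$. As $L_s\to0$, we conclude that $L_s\le Cd_s=C(L_s-L_{s+1})$ for large $s$. So $L_s$ decays geometrically, and $\|\Z_k^{(s)}-\Z^*\|\le CL_s$ completes the proof.
\end{proof}

\section{Conclusion}

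The convergence theorem for NLRT follows from a descent inequality and the estimate $d^{\,2m+1}\le C\eta^{m+1}$, both of which come directly from the SVD and nonnegativity. The resulting proof is global, and its exponent depends only on the order of the tensor. A separate argument covers the rule that clips before averaging, and shows that near the feasible set both rules converge linearly, with a factor that may depend on the limit.

\end{document}
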